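\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Super-linear Convergence Theorem\\
for the Multilevel Low-Rank Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel low-rank Newton methods save work by restricting the Hessian to a
random subspace and truncating its spectrum. For self-concordant functions,
Tsipinakis, Tigas and Parpas proved that such a method first decreases the
objective by a fixed amount per successful step, and then converges at a
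composite or super-linear rate. Their proof, like the textbook analysis of
Newton's method, integrates the Hessian along the step and passes between
matrix inequalities and operator norms. We show that one scalar Taylor formula
with Lagrange remainder is enough, provided that the gradient is tested against
a vector normalized at the \emph{end} of the step. The proof starts from the
definition of self-concordance, evaluates no integral, and treats the full-space
and multilevel methods together. It gives the original theorems in full, with a
slightly sharper local estimate.
\end{abstract}

\section{Introduction}

An analysis of an approximate Newton method has to answer two questions.
1.~How far is the search direction from solving the Newton equation?
2.~How much progress does such a direction make? For the multilevel low-rank
method SigmaSVD, \citet{TTP} answer both in their main result, Theorem~3.2, and
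their Theorem~3.1 does the same for the full-space version. The two proofs use
twelve lemmas, in addition to results quoted from the theory of self-concordant
functions. Here we answer each question with one short lemma and deduce both
theorems. We refer to their paper as the \emph{source}. Its separate results on
non-convex problems are not considered.

The method combines the Galerkin coarse model \citep{HKP,TP24} with the spectral
truncation of \citet{EM}. Its direction can be regarded as an inexact Newton
direction. It is well known that, for self-concordant functions, a small relative
residual then leads to linear or super-linear convergence \citep{ZX,LAV}. We
take this point of view, but use none of these results.

The analytic work lies in bounding the Newton decrement after a unit step, and
we know of two short ways to do this. The first is the one in
\citet[Theorem~5.2.2]{Nes}. One bounds the Hessian along the step from both
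sides, integrates these matrix inequalities, turns the result into an operator
norm estimate, and finally compares inverse Hessians to change the dual norm.
The source follows this route, and the averaged Hessian is also the tool in
recent work on related methods \citep{TP25,TPV,ZFCG}. The second way, which is
the closest to ours, is used by \citet{Nem} for the damped Newton step. One
pairs the gradient with a fixed vector, bounds the second derivative of this
scalar function in the norm of the starting point, integrates twice, and then
changes the norm. Optimal bounds for exact Newton directions have been obtained
by optimal control \citep{Hil}, at the price of a longer argument.

We borrow the scalar test function from the second proof and remove both the
integration and the final change of norm. Simply replacing the integrals by a
Lagrange remainder is not enough: for a step of local length $r$ it gives
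$r^2/(1-r)^4$, whereas the theorem needs $r^2/(1-r)^2$. Our observation is that
this loss disappears if the test vector is normalized at the new point. A single
monotone quantity then bounds its norm along the whole step, and this bound
cancels one factor in the growth of the norm of the direction. The linear algebra
also becomes short, since the quantities to be compared are the first three
moments of one set of weights.

Beyond calculus and the spectral theorem, we need only Banach's inequality for
symmetric trilinear forms, on which both earlier routes also rest. We include its
proof, so no step of the argument is delegated to a citation.

\section{Background and Method}

This section fixes the setting, which is that of the source, and writes its two
methods in a common form.

\subsection{Main Assumptions}

We use the local norms and the Newton decrement
\[
\|u\|_x:=\big(u^T\nabla^2f(x)u\big)^{1/2},\qquad
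\|v\|_x^*:=\max_{\|u\|_x=1}u^Tv=\big(v^T[\nabla^2f(x)]^{-1}v\big)^{1/2},\qquad
\lambda(x):=\|\nabla f(x)\|_x^*.
\]

\begin{assumption}\label{ass:f}
The function $f$ is three times continuously differentiable on an open convex
set $\dom f\subseteq\R^n$, has a positive definite Hessian, and is
self-concordant:
\begin{equation}\label{eq:sc}
|D^3f(x)[u,u,u]|\le 2\|u\|_x^3\qquad(x\in\dom f,\ u\in\R^n).
\end{equation}
It is bounded below, and the sublevel set $S:=\{x\in\dom f: f(x)\le f(x_0)\}$
of the initial point is closed in $\R^n$.
\end{assumption}

This assumption holds throughout. We abbreviate $g_k:=\nabla f(x_k)$,
$H_k:=\nabla^2f(x_k)$ and $\lambda_k:=\lambda(x_k)$. A run stops if it reaches
the minimizer. Statements about iteration $k$ therefore presume $\lambda_k>0$,
and limits refer to infinite runs.

\subsection{The Coarse Direction and the Step Size}

Let $P_k\in\R^{n\times N}$ have full column rank and let $p<N$. The reduced
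Hessian $A_k:=P_k^TH_kP_k$ has eigenvalues
$\sigma_{k,1}\ge\dots\ge\sigma_{k,N}>0$. Let $Q_k$ be the matrix with the same
eigenvectors and with eigenvalues $\max\{\sigma_{k,i},\sigma_{k,p+1}\}$. Its
inverse is the truncated SVD approximation used in the source. The iteration is
\begin{equation}\label{eq:method}
x_{k+1}=x_k+t_kd_k,\qquad d_k:=-P_kQ_k^{-1}P_k^Tg_k.
\end{equation}

\begin{definition}
The \emph{low-rank Newton method} is \eqref{eq:method} with $N=n$ and $P_k=I$.
\emph{SigmaSVD} is \eqref{eq:method} with $N<n$, where $P_k$ consists of $N$
distinct columns of $I$, drawn uniformly and afresh at each iteration.
\end{definition}

The truncated decrement, the coarse decrement and the residual of the Newton
equation are
\[
\hat\lambda_k:=(-g_k^Td_k)^{1/2},\qquad
\tilde\lambda_k:=\big(g_k^TP_kA_k^{-1}P_k^Tg_k\big)^{1/2},\qquad
e_k:=\|g_k+H_kd_k\|_{x_k}^*.
\]
The effect of the truncation is measured by
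\[
\eps_k:=\frac{\sigma_{k,N}}{\sigma_{k,p+1}}\in(0,1],\qquad
\eps_{\min}:=\inf_k\eps_k,\qquad \eps:=\liminf_{k\to\infty}\eps_k.
\]
(For SigmaSVD, the source writes these three quantities with a bar.)

A threshold $\eta$ separates the two phases of convergence. The source uses one
step size rule in its algorithm and another in the proof of its Theorem~3.2, and
we allow either.
\begin{itemize}
\item \emph{Armijo rule.} Given $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$, take
the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ such that $x_k+t_kd_k\in\dom f$ and
$f(x_k+t_kd_k)\le f(x_k)-\alpha t_k\hat\lambda_k^2$.
\item \emph{Damped rule.} Take $t_k=1/(1+\hat\lambda_k)$ if $\lambda_k>\eta$, and
$t_k=1$ otherwise.
\end{itemize}

\begin{definition}\label{def:eta}
A threshold $\eta$ is \emph{admissible} for $\theta\in[0,1)$ if
\[
0<\eta<\frac{3-\sqrt{5+4\theta}}{2}
\qquad\text{and, under the Armijo rule,}\qquad
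\eta\le\frac{1-2\alpha}{2-2\alpha}.
\]
\end{definition}

Admissible thresholds always exist and lie in $(0,\frac{3-\sqrt5}{2})$. For
$\eta\in(0,1)$, the first condition says exactly that $\theta+\eta<(1-\eta)^2$.
The second is redundant when $\alpha\le0.19$.

\section{Convergence of Low-rank Multilevel Newton Methods}

We first state the two lemmas that describe a single iteration. The theorems
follow, with the numbers that they have in the source.

\subsection{Analysis of One Step for Self-concordant Functions}

The first lemma measures the quality of the direction.

\begin{lemma}\label{lem:dir}
At every iteration,
\[
\|d_k\|_{x_k}\le\hat\lambda_k,\qquad
\eps_k\tilde\lambda_k^2\le\hat\lambda_k^2,\qquad
e_k^2+\hat\lambda_k^2\le\lambda_k^2.
\]
If $P_k=I$, then in addition $\tilde\lambda_k=\lambda_k$ and
$e_k\le(1-\eps_k)\lambda_k$.
\end{lemma}

The second lemma does not depend on how the direction was computed. It contains
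all the analysis needed for both phases and for the line search.

\begin{lemma}\label{lem:step}
Let $x\in S$, $d\in\R^n$ and $r>0$ satisfy $\|d\|_x\le r$ and
$\nabla f(x)^Td=-r^2$. Then, for $0\le t\le 2/(1+2r)$, we have $x+td\in S$ and
\begin{equation}\label{eq:value}
f(x+td)\le f(x)-tr^2\Big[1-\frac{t}{2(1-tr)}\Big].
\end{equation}
If $r\le\frac12$, then also
\begin{equation}\label{eq:decrement}
\lambda(x+d)\le\frac{\|\nabla f(x)+\nabla^2f(x)d\|_x^*}{1-r}+\frac{r^2}{(1-r)^2}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. For the exact Newton
direction, the first term in \eqref{eq:decrement} vanishes and the classical
quadratic estimate remains.

\subsection{The Low-rank Newton Method}

\begin{theorem}\label{thm:full}
Let $(x_k)$ be generated by the low-rank Newton method, and suppose that
$\eps_{\min}>0$ (equivalently, $\eps\neq0$). Let $\eta$ be admissible for
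$\theta:=1-\eps_{\min}$. Then there is $\gamma>0$ such that
\begin{enumerate}[label=(\roman*)]
\item if $\lambda_k>\eta$, then $f(x_{k+1})-f(x_k)\le-\gamma$;
\item if $\lambda_k\le\eta$, then $t_k=1$ and
\[
\frac{\lambda_{k+1}}{\lambda_k}
\le\frac{1-\eps_k+\lambda_k}{(1-\lambda_k)^2}
\le\frac{1-\eps_{\min}+\lambda_k}{(1-\lambda_k)^2}<1.
\]
\end{enumerate}
Moreover, $\lambda_k\to0$. If $\eps=1$, then $\lambda_{k+1}/\lambda_k\to0$.
\end{theorem}

The two bounds in (ii) are cases (ii)(b) and (ii)(a) of the source, that is, its
super-linear and its composite rate. Both hold whatever the value of $\eps$, so
we do not separate the cases. The same applies to the next theorem.

\subsection{The Coarse-grained Low-rank Newton Method}

Call iteration $k$ \emph{successful} if $\hat\lambda_k>0$, or equivalently
$P_k^Tg_k\ne0$. At any other iteration, $d_k=0$ and the point does not move. The
source makes the following assumption.

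\begin{assumption}\label{ass:delta}
Each iteration is successful with probability at least $\delta>0$.
\end{assumption}

At a successful iteration, let $\mu_k$ be any number in
$(0,\tilde\lambda_k/\lambda_k]$, as in the source. Put
$\mu_{\min}:=\inf_k\mu_k$ and $\mu:=\liminf_k\mu_k$, both taken over the
successful iterations.

\begin{theorem}\label{thm:main}
Let $(x_k)$ be generated by SigmaSVD, and suppose that
$\eps_{\min},\mu_{\min}>0$. Let $\eta$ be admissible for
$\theta:=(1-\eps_{\min}\mu_{\min}^2)^{1/2}$. Then there is $\gamma>0$ such that
the following hold at every successful iteration, and hence, under
Assumption~\ref{ass:delta}, with probability at least $\delta$ at each $k$:
\begin{enumerate}[label=(\roman*)]
\item if $\lambda_k>\eta$, then $f(x_{k+1})-f(x_k)\le-\gamma$;
\item if $\lambda_k\le\eta$, then $t_k=1$ and
\[
\frac{\lambda_{k+1}}{\lambda_k}
\le\frac{\sqrt{1-\eps_k\mu_k^2}+\lambda_k}{(1-\lambda_k)^2}
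\le\frac{\sqrt{1-\eps_{\min}\mu_{\min}^2}+\lambda_k}{(1-\lambda_k)^2}<1.
\]
\end{enumerate}
Moreover, almost surely $\lambda_k\to0$ and, if $\eps=\mu=1$, then
$\lambda_{k+1}/\lambda_k\to0$ along the successful iterations.
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:theorems}. The argument
applies to each run separately. It is unchanged if $\eps_{\min}$ and $\mu_{\min}$
are replaced by positive lower bounds, and deterministic lower bounds give
deterministic $\eta$ and $\gamma$. It also shows that
Assumption~\ref{ass:delta} always holds with $\delta=N/n$. As in the source, the
super-linear rate is conditional on $\eps=\mu=1$. This is a strong condition;
compare the negative result of \citet{FPT} for a related random subspace method.

\begin{remark}
The theorems of the source assert that some threshold in
$(0,\frac{3-\sqrt5}{2})$ works, and its text names the value
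$(3-\sqrt{5+4\theta})/2$. When $\lambda_k$ equals this value, the last fraction
in (ii) equals $1$. This is the only reason for excluding the endpoint in
Definition~\ref{def:eta}: the other inequalities in (i) and (ii) hold there too.
The restriction on $\eta$ under the Armijo rule is milder than the bound
$(1-2\alpha)/2$ in the source's lemma on unit steps.
\end{remark}

\begin{remark}
The shorter proof gives a slightly better local estimate. Write the first bound
in (ii) of either theorem as $(\theta_k+\lambda_k)/(1-\lambda_k)^2$. By
\eqref{eq:local} below, its numerator can be lowered to
$\theta_k+(1-\theta_k)\lambda_k$.
\end{remark}

\section{Conclusion}

We have derived the convergence theorems for the low-rank Newton method and for
SigmaSVD directly from the definition of self-concordance. The subspace and the
truncation enter only through three weighted sums, and randomness only decides
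whether the point moves. The local rate comes from one Taylor formula, with the
test vector normalized at the new point. Since Lemma~\ref{lem:step} requires
only $\|d\|_x^2\le-\nabla f(x)^Td$, it also applies to any other method that
overestimates a reduced Hessian, for example by regularization.

\begin{thebibliography}{99}

\bibitem[Banach(1938)]{Ban}
S.~Banach. \"Uber homogene Polynome in $(L^2)$.
\emph{Studia Mathematica}, 7:36--44, 1938.

\bibitem[Bochnak and Siciak(1971)]{BS}
J.~Bochnak and J.~Siciak. Polynomials and multilinear mappings in topological
vector spaces. \emph{Studia Mathematica}, 39:59--76, 1971.

\bibitem[Boyd and Vandenberghe(2004)]{BV}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem[Erdogdu and Montanari(2015)]{EM}
M.~A. Erdogdu and A.~Montanari. Convergence rates of sub-sampled Newton methods.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

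\bibitem[Fuji et~al.(2025)]{FPT}
T.~Fuji, P.-L. Poirion and A.~Takeda. Theoretical analysis of the randomized
subspace regularized Newton method for non-convex optimization.
\emph{Open Journal of Mathematical Optimization}, 6:1--35, 2025.

\bibitem[Hildebrand(2020)]{Hil}
R.~Hildebrand. Optimal step length for the Newton method near the minimum of a
self-concordant function. arXiv:2003.08650, 2020.

\bibitem[Ho et~al.(2019)]{HKP}
C.~P. Ho, M.~Ko\v{c}vara and P.~Parpas. Newton-type multilevel optimization
method. \emph{Optimization Methods and Software}, 2019. arXiv:1911.11366.

\bibitem[Li et~al.(2017)]{LAV}
J.~Li, M.~S. Andersen and L.~Vandenberghe. Inexact proximal Newton methods for
self-concordant functions.
\emph{Mathematical Methods of Operations Research}, 85:19--41, 2017.

\bibitem[Nemirovski(2004)]{Nem}
A.~Nemirovski. \emph{Interior Point Polynomial Time Methods in Convex
Programming}. Lecture notes, Georgia Institute of Technology, 2004.

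\bibitem[Nesterov(2018)]{Nes}
Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition,
2018.

\bibitem[Nesterov and Nemirovskii(1994)]{NN}
Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in
Convex Programming}. SIAM, 1994.

\bibitem[Tsipinakis and Parpas(2024)]{TP24}
N.~Tsipinakis and P.~Parpas. A multilevel method for self-concordant
minimization. \emph{Journal of Optimization Theory and Applications},
203(3):2509--2559, 2024.

\bibitem[Tsipinakis and Parpas(2025)]{TP25}
N.~Tsipinakis and P.~Parpas. Convergence rates of Newton's method for strongly
self-concordant minimization. arXiv:2507.23558, 2025.

\bibitem[Tsipinakis et~al.(2025)]{TPV}
N.~Tsipinakis, P.~Parpas and M.~Voigt. Adaptive multilevel Newton: a
quadratically convergent optimization method. arXiv:2510.24967, 2025.

\bibitem[Tsipinakis et~al.(2026)]{TTP}
N.~Tsipinakis, P.~Tigas and P.~Parpas. A multilevel low-rank Newton method with
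super-linear convergence rate and its application to non-convex problems.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2305.08742, first
posted May 2023.

\bibitem[Zhang and Xiao(2015)]{ZX}
Y.~Zhang and L.~Xiao. Communication-efficient distributed optimization of
self-concordant empirical loss. arXiv:1501.00263, 2015.

\bibitem[Zozoulenko et~al.(2026)]{ZFCG}
N.~Zozoulenko, D.~Falkowski, T.~Cass and L.~Gonon. Affine-invariant cubic Newton
with weak learners. arXiv:2610.33516, 2026.

\end{thebibliography}

\appendix

\section{Background}

We use self-concordance in the form below. It is a case of a theorem of
\citet{Ban}; see also \citet[Appendix~1]{NN}. The proof by halving an angle is
classical \citep[cf.][]{BS}.

\begin{lemma}\label{lem:banach}
For all $x\in\dom f$ and $u,v\in\R^n$, we have
$|D^3f(x)[u,u,v]|\le2\|u\|_x^2\|v\|_x$.
\end{lemma}

\begin{proof}
Put $T:=D^3f(x)$, and measure lengths and angles in the inner product given by
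$\nabla^2f(x)$. Let $K$ be the maximum of $|T[u,u,v]|$ over unit vectors $u,v$.
By compactness, there is a maximizing pair $(u,v)$ with the smallest angle. This
angle is at most $\pi/2$, since $v$ may be replaced by $-v$. The identity
$T[u+v,u+v,u]=4T[u,u,v]+T[u-v,u-v,u]$ gives
\[
|T[u+v,u+v,u]|\ge4K-K\|u-v\|_x^2=K\|u+v\|_x^2.
\]
So $\big((u+v)/\|u+v\|_x,\,u\big)$ is a maximizing pair with half the angle. The
angle is therefore zero, so $u=v$ and $K\le2$ by \eqref{eq:sc}.
\end{proof}

\section{Proofs of Lemmas \ref{lem:dir} and \ref{lem:step}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dir}]
Let $b_i$ be the coordinates of $P_k^Tg_k$ in an orthonormal eigenbasis of $A_k$.
Put $w_i:=b_i^2/\sigma_{k,i}\ge0$ and
$\rho_i:=\sigma_{k,i}/\max\{\sigma_{k,i},\sigma_{k,p+1}\}\in[\eps_k,1]$. Then
\[
\tilde\lambda_k^2=\sum_iw_i,\qquad
\hat\lambda_k^2=\sum_i\rho_iw_i,\qquad
\|d_k\|_{x_k}^2=\sum_i\rho_i^2w_i,
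\]
which gives the first two inequalities. Expanding the square gives the third:
\[
e_k^2=\lambda_k^2-2\hat\lambda_k^2+\|d_k\|_{x_k}^2\le\lambda_k^2-\hat\lambda_k^2.
\]
If $P_k=I$, then $\tilde\lambda_k=\lambda_k$ by definition, and the same
expansion reads $e_k^2=\sum_i(1-\rho_i)^2w_i\le(1-\eps_k)^2\lambda_k^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $\tau:=2/(1+2r)<1/r$, and let $J$ be the interval of those $t\in[0,\tau]$ for
which $x+td\in\dom f$. For $t\in J$ write $|u|_t:=\|u\|_{x+td}$. Since
$\frac{d}{dt}|u|_t^2=D^3f(x+td)[u,u,d]$, Lemma~\ref{lem:banach} gives
\[
\Big|\frac{d}{dt}\log|u|_t\Big|\le|d|_t\qquad(u\neq0).
\]
For $u=d$ this says that $1/|d|_t$ is $1$-Lipschitz, so $1/|d|_t\ge1/r-t$. Hence
\begin{equation}\label{eq:mono}
|d|_t\le\frac{r}{1-tr},\qquad\text{and}\qquad
t\mapsto\frac{|u|_t}{1-tr}\ \text{ is nondecreasing},
\end{equation}
because the logarithmic derivative of this quotient is at least
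$-|d|_t+r/(1-tr)\ge0$.

\emph{The function value.} The two sides of \eqref{eq:value} have the same value
and slope at $t=0$. The second derivative of the left side is
$|d|_t^2\le r^2/(1-tr)^2$, and that of the right side is $r^2/(1-tr)^3$, which is
at least as large. So \eqref{eq:value} holds on $J$. Its bracket is nonnegative
for $t\le\tau$, and therefore $J=\{t\in[0,\tau]:x+td\in S\}$. Thus $J$ is both
open and closed in $[0,\tau]$ and contains $0$, so $J=[0,\tau]$.

\emph{The decrement.} Let $r\le\frac12$, so that $\tau\ge1$, and put
$v:=\nabla f(x)+\nabla^2f(x)d$. Take any $u$ with $|u|_1=1$. By \eqref{eq:mono},
we have $|u|_t\le(1-tr)/(1-r)$ on $[0,1]$. Taylor's formula for
$t\mapsto u^T\nabla f(x+td)$ and Lemma~\ref{lem:banach} give, for some
$\xi\in(0,1)$,
\begin{align*}
u^T\nabla f(x+d)
&=u^Tv+\tfrac12D^3f(x+\xi d)[d,d,u]\\
&\le\|v\|_x^*\,|u|_0+|d|_\xi^2\,|u|_\xi
\ \le\ \frac{\|v\|_x^*}{1-r}+\frac{r^2}{(1-\xi r)(1-r)}
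\ \le\ \frac{\|v\|_x^*}{1-r}+\frac{r^2}{(1-r)^2}.
\end{align*}
The maximum of the left side over such $u$ is $\lambda(x+d)$.
\end{proof}

\section{Proof of Theorems \ref{thm:full} and \ref{thm:main}}\label{app:theorems}

\begin{proof}
For the low-rank Newton method, where every iteration is successful, put
$c:=\sqrt{\eps_{\min}}$ and $\theta_k:=1-\eps_k$. For SigmaSVD, put
$c:=\mu_{\min}\sqrt{\eps_{\min}}$ and $\theta_k:=(1-\eps_k\mu_k^2)^{1/2}$, and note
that $\hat\lambda_k^2\ge\eps_k\tilde\lambda_k^2\ge\eps_k\mu_k^2\lambda_k^2$.
Consider a successful iteration with $x_k\in S$, and let $r:=\hat\lambda_k$. In
both cases Lemma~\ref{lem:dir} shows that Lemma~\ref{lem:step} applies to
$(x_k,d_k,r)$ and that
\[
c\lambda_k\le r\le\lambda_k,\qquad e_k\le\theta_k\lambda_k\le\theta\lambda_k.
\]

(i) Let $\lambda_k>\eta$. We use the standard backtracking argument
\citep[Section~9.6]{BV}. For $t\le1/(1+r)$ the bracket in \eqref{eq:value} is at
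least $\frac12$, so the Armijo rule stops with $t_k\ge\beta/(1+r)$. With
$\kappa:=\alpha\beta$ for the Armijo rule and $\kappa:=\frac12$ for the damped
rule, we obtain
\[
f(x_k)-f(x_{k+1})\ge\kappa\,\frac{r^2}{1+r}
\ge\kappa\,\frac{(c\eta)^2}{1+c\eta}=:\gamma>0.
\]

(ii) Let $\lambda_k\le\eta$, so that $r\le\eta<\frac12$. At $t=1$ the bracket in
\eqref{eq:value} equals $(1-2r)/(2-2r)$, which is at least $\alpha$ exactly when
$r\le(1-2\alpha)/(2-2\alpha)$. So $t_k=1$ under either rule. By
\eqref{eq:decrement} and the admissibility of $\eta$,
\begin{equation}\label{eq:local}
\frac{\lambda_{k+1}}{\lambda_k}
\le\frac{\theta_k}{1-\lambda_k}+\frac{\lambda_k}{(1-\lambda_k)^2}
\le\frac{\theta_k+\lambda_k}{(1-\lambda_k)^2}
\le\frac{\theta+\lambda_k}{(1-\lambda_k)^2}
\le\frac{\theta+\eta}{(1-\eta)^2}<1.
\end{equation}
In both phases $x_{k+1}\in S$, and an unsuccessful iteration leaves the point
unchanged. By induction, (i) and (ii) hold at every successful iteration.

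It remains to pass to the limit. Given the past, SigmaSVD samples a prescribed
nonzero coordinate of $g_k$ with probability $N/n$, and the iteration is then
successful. From any fixed index, $m$ consecutive failures thus have probability
at most $(1-N/n)^m$. So, almost surely, an infinite run has infinitely many
successful iterations. At most $(f(x_0)-\inf f)/\gamma$ of them fall under (i).
Each of the others contracts $\lambda_k$ by at least the fixed factor at the end
of \eqref{eq:local}, so $\lambda_k\to0$. Finally, if $\eps=1$ (and, for SigmaSVD,
$\mu=1$), then $\theta_k\to0$, and \eqref{eq:local} gives
$\lambda_{k+1}/\lambda_k\to0$ along the successful iterations.
\end{proof}

\end{document}
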